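# Gaussian Process Learning in Minimum-Phase Nonlinear Regulation: Exact Convergence and Data Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how much data suffices for a Gaussian process ($\mathcal{GP}$) regulator to reach a given accuracy. The plant is minimum phase with relative degree one, its error is measured without noise, and bounds on the size and modulus of continuity of its steady-state map are known. We construct a regulator with a fixed gain that achieves global practical regulation from finitely many samples, and exact regulation when its memory may grow. No excitation is assumed, and the steady-state map need not lie in the Hilbert space of the kernel. After finitely many coarse scales, the number of samples stored at each scale is at most a constant times the negative logarithm of the prior probability of a ball around that map. If the map has Hölder smoothness $\beta\ge1$ and the steady state has dimension $d$, a sufficiently smooth Matérn kernel attains accuracy $\varepsilon$ with $O(\varepsilon^{-d/\beta})$ samples. A variant that also observes the slope of the error reproduces the ideal input to the same accuracy. Its memory is optimal in the worst case, up to a logarithmic factor, among regulators of bounded order and Lipschitz constant.

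**Index Terms.** Output regulation, internal model, Gaussian processes, sample complexity.

## I. INTRODUCTION

Drives, vehicles and reactors must often follow a reference while a persistent disturbance acts on them. When both signals come from an autonomous exosystem, this is the output regulation problem. For linear systems, the internal model principle says that a robust regulator must contain a copy of the exosystem [2].

In the nonlinear case, the input to be reproduced depends on the plant as well, through the regulator equations [3], [4]. Marconi, Praly and Isidori [5] showed that a stable linear filter followed by a continuous static map can generate this input. The map is rarely computable, and the exactness of such a design can be lost under small perturbations [6]. Explicit exact regulators exist when the ideal input is polynomial in the state of a linear exosystem [7], [8]. Exact tracking can also be forced by feeding back the sign of the error [9], in which case no model of the steady state is learned.

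Data-driven regulators estimate the static map online. Bin, Bernard and Marconi [10] bound the asymptotic error by the prediction error of an identifier. Gentilini, Bin and Marconi [11], [12] use $\mathcal{GP}$ identifiers for maps in a reproducing kernel Hilbert space (RKHS). These works cover more general plants than ours, but their regulation is approximate, and the bound in [12] depends on how well the data happen to cover the steady state. Kernel adaptive control gives asymptotic tracking when the unknown term is an RKHS function of the measured state and the whole history is retained [13].

The closest work is by Harry, Guay, Wang and Braatz [1], who remove the observer used in [10], [12]. Their Theorem 1 asserts boundedness and an ultimate bound $\varepsilon_\mu$, assuming that the map is a sample of the prior and has finite RKHS norm. It gives no rate for $\varepsilon_\mu$ and does not show that $\varepsilon_\mu$ can be made to vanish at a fixed gain.

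We keep the plant class and the filter of [1] and change how data are selected and fitted. The results are as follows.

1. With one fixed gain, the ultimate bound can be given any value, including zero. The probabilistic and RKHS hypotheses on the map are replaced by a known modulus of continuity (Theorem 1).
2. The number of stored samples, and the total time during which $|e|>\varepsilon$, have deterministic bounds. They are $O(\varepsilon^{-d/\beta})$ for Hölder maps and a smooth enough Matérn kernel. They are polylogarithmic in $1/\varepsilon$ for the squared exponential kernel under either hypothesis of [1] (Corollary 1).
3. The exponent $d/\beta$ is optimal when accuracy is required of both the error and the input (Theorem 2). For the error alone, our lower exponent is $d/(\beta+1)$, and we do not close that gap.

Several ingredients have precedents. Selective sampling appears in event-triggered $\mathcal{GP}$ control [14] and greedy kernel interpolation [15]. Data-dependent weights appear in bounding-ellipsoid identification [16]. Our counting argument combines the idea of the halving algorithm [17] with the marginal-likelihood calculation used for $\mathcal{GP}$ regret [18]. Keeping one model per scale follows contextual search [19]. Prior-mass estimates are standard in Bayesian nonparametrics [20], [21], including their adaptation to smoothness and intrinsic dimension [22], [23].

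Section II states the problem and Section III collects preliminaries. Section IV contains the regulator and the main results. Section V gives an example and Section VI concludes.

**Notations:** $\|\cdot\|_X$ is the supremum norm on $X$, and $|I|$ is the length of an interval. The map $\mathrm{sat}_a$ projects onto $[-a,a]$. The space $C^\beta$ consists of functions whose derivatives up to order $\lceil\beta\rceil-1$ are bounded, the highest being Hölder with exponent $\beta-\lceil\beta\rceil+1$. Positive constants $c,C$ may change from line to line.

## II. PROBLEM FORMULATION

Consider
$$\dot z=f(z,y,w,\sigma),\qquad \dot y=q(z,y,w,\sigma)+b(w,\sigma)u,$$
$$\dot w=s(w,\sigma),\qquad e=y-h(w,\sigma),\tag{1}$$
where $z\in\mathbb R^{n_z}$, $y,u\in\mathbb R$, and all functions are smooth. The signal $w$ and the constant parameter $\sigma$ remain in a compact invariant set $\mathbb W\times\Sigma$. Only $e$ is measured.

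**Problem 1.** Given $\varepsilon\ge0$, find an error feedback whose gain does not depend on $\varepsilon$ such that, from every initial state, the solution is bounded and $\limsup_{t\to\infty}|e(t)|\le\varepsilon$. Bound the number of samples that it stores.

**Assumption 1.** $0<b_\star\le b(w,\sigma)\le\bar b$ on $\mathbb W\times\Sigma$.

**Assumption 2.** There is a smooth $\mathbf z^\star(w,\sigma)$ with $\frac{\partial\mathbf z^\star}{\partial w}s=f(\mathbf z^\star,h,w,\sigma)$ on $\mathbb W\times\Sigma$.

The ideal input is then $\mathbf u^\star=b^{-1}\big(\frac{\partial h}{\partial w}s-q(\mathbf z^\star,h,w,\sigma)\big)$. Put $\bar z=z-\mathbf z^\star$ and
$$\bar f=f(\bar z+\mathbf z^\star,e+h,w,\sigma)-f(\mathbf z^\star,h,w,\sigma),$$
and define $\bar q$ from $q$ in the same way.

**Assumption 3** (Minimum phase). There is a smooth, positive definite, radially unbounded $V(\bar z)$ with $\nabla V\cdot\bar f\le-\alpha(\|\bar z\|)+\gamma_z(e)$ for all $(w,\sigma)\in\mathbb W\times\Sigma$. Here $\alpha\in\mathcal K_\infty$, $\alpha(r)\ge cr^2$ near zero, and $\gamma_z$ is smooth and positive definite.

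This condition is not listed in [1, Thm. 1], but it is used in the appendix of that paper.

## III. PRELIMINARIES

### A. Internal Model and Augmented System

The internal model is
$$\dot\eta=M\eta+Nu,\qquad \eta\in\mathbb R^n,\tag{2}$$
with $M$ Hurwitz. Fix $\varepsilon_0>0$, $L\ge1$, and a continuous, increasing, concave function $\omega$ with $\omega(0)=0$ and $\omega(r)\ge r$.

**Assumption 4.** For the exosystem solution under consideration, there are a solution $\eta^\star$ of $\dot\eta^\star=M\eta^\star+N\mathbf u^\star$ and a map $\varpi:\mathbb R^n\to[-\varepsilon_0,\varepsilon_0]$ such that
$$\mathbf u^\star(t)=\varpi(\eta^\star(t)),\qquad|\varpi(x)-\varpi(x')|\le L\,\omega(\|x-x'\|).$$

The existence of a continuous $\varpi$ is the starting point of [1] and rests on [5]. Every continuous function on a compact set has a bounded extension with such a modulus. Assumption 4 therefore adds only the knowledge of the bounds $(\varepsilon_0,L,\omega)$, which are used to set the gain. The kernel hypotheses of [1] make $\varpi$ locally Lipschitz, so in that setting $\omega(r)=r$.

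Let $\mathcal Z$ be the closure of $\{\eta^\star(t):t\ge0\}$ and $\mathcal Z_\varepsilon$ its closed $\varepsilon$-neighbourhood. With $\bar\eta=\eta-\eta^\star-b^{-1}Ne$, the augmented system is
$$\dot{\bar z}=\bar f,\qquad\dot{\bar\eta}=M\bar\eta+\bar r,\qquad\dot e=\bar q+b(u-\mathbf u^\star),\tag{3}$$
where $\bar r=b^{-1}(MNe-N\bar q)-\frac{d(b^{-1})}{dt}Ne$. The functions $\bar f,\bar q,\bar r$ vanish when $(\bar z,e)=0$.

### B. Gaussian Process Regression Identifier

Let $g\sim\mathcal{GP}(0,K)$ have continuous paths, with $K(x,x)=1$ and RKHS $\mathbb H$. Given points $x_i$, labels $v_i$ and a diagonal matrix $\mathsf D$ of noise variances, the posterior mean and variance are
$$\mu(x)=\mathsf k(x)^\top(\mathsf K+\mathsf D)^{-1}v,\qquad\varsigma^2(x)=1-\mathsf k(x)^\top(\mathsf K+\mathsf D)^{-1}\mathsf k(x),$$
where $\mathsf K=[K(x_i,x_{i'})]$ and $\mathsf k(x)=[K(x_i,x)]$. We measure the complexity of $\varpi$ by
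$$\varphi(\varepsilon)=\inf_{\kappa>0}\Big(-\ln\Pr\big\{\|\kappa g-\varpi\|_{\mathcal Z_\varepsilon}\le\varepsilon/2\big\}\Big).\tag{4}$$
The map $\varpi$ is deterministic here. The process $g$ is only a tool of the analysis.

We use four known facts. Let $X$ be compact and $\varphi_0(\varepsilon)=-\ln\Pr\{\|g\|_X\le\varepsilon\}$, which is finite.

- **(G1)** If $h_0\in\mathbb H$ and $\|f_0-h_0\|_X\le\varepsilon$, then $-\ln\Pr\{\|g-f_0\|_X\le2\varepsilon\}\le\frac12\|h_0\|_{\mathbb H}^2+\varphi_0(\varepsilon)$ [20, Sec. 5].
- **(G2)** With probability at least $\Phi(\Phi^{-1}(e^{-\varphi_0(\varepsilon)})+B)$, the path $g$ is within $\varepsilon$ on $X$ of an element of $\mathbb H$ of norm at most $B$. Here $\Phi$ is the standard normal distribution function [20, Sec. 5].
- **(G3)** Centred jointly Gaussian variables satisfy $\Pr\{|g_i|\le c_i\ \forall i\}\ge\prod_i\Pr\{|g_i|\le c_i\}$ [24].
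- **(G4)** For the squared exponential kernel on a cube in $\mathbb R^n$, $\varphi_0(\varepsilon)\le C\ln^{n+1}(1/\varepsilon)$ for small $\varepsilon$ [21, Sec. 4].

For the squared exponential and Matérn kernels, $\mathbb H$ is dense in $C(X)$. By (G1), $\varphi(\varepsilon)$ is then finite for every continuous $\varpi$.

## IV. GAUSSIAN PROCESS-BASED NONLINEAR REGULATOR

The regulator flows between the clock ticks $t_j=jT$ and updates its data at the ticks. It has levels $m=1,\dots,\bar m$, where $\bar m=\infty$ is allowed. Level $m$ has tolerance $\varepsilon_m=2^{-m}\varepsilon_0$ and its own data set, initially empty, with posterior $(\mu_m,\varsigma_m^2)$. Put $\bar\varepsilon=\varepsilon_{\bar m}$, with $\varepsilon_\infty=0$. Fix $R\ge2$ and set $\lambda=R+2$.

**Prediction.** Each level may correct the preceding one by a limited amount:
$$F^{(0)}=0,\qquad F^{(m)}=F^{(m-1)}+\mathrm{sat}_{\varepsilon_{m-1}}\big(\mu_m-F^{(m-1)}\big).$$
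Let $F=F^{(\bar m)}$, which is a uniform limit if $\bar m=\infty$, and define
$$G(x)=\min_{x'}\big[F(x')+7L\,\omega(\|x-x'\|)\big].\tag{5}$$
The minimum exists because $F$ is bounded and continuous. Write $F_j,G_j$ for these maps after tick $j$, with $G_{-1}=G_0=G_1=0$. On $[t_j,t_{j+1}]$, with $\tau=(t-t_j)/T$, the control law is
$$u=-k_p\rho(e)\,\omega(|e|)\,\mathrm{sign}(e)+\hat u,\qquad\hat u=(1-\tau)G_{j-1}(\eta)+\tau G_j(\eta).\tag{6}$$
For $\omega(r)=r$, the stabilizer is $-k_p\rho(e)e$, as in [1]. The input is continuous, so $e$ is continuously differentiable.

**Observation.** An *observation* is a triple $(x,I,\gamma)$, with $I$ a compact interval. It is *valid* if $\varpi(x)\in I$ and $x\in\mathcal Z_\gamma$. At tick $j\ge2$, let $J_j=[t_{j-2},t_j]$ and
$$E_j=\max_{J_j}|e|,\qquad r_j=\max\{\theta r_{j-1},E_j\},\qquad\gamma_j=\Lambda\,\omega(r_j),$$
where $r_1=1$ and $\theta,\Lambda$ are design constants. Let $\psi_j(t)=1-(t-t_{j-1})^2/T^2$ and $\hat E_j=\max_{J_j}\psi_j|e|$.

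- *Peak observation.* If $\hat E_j\ge r_j/2$, form $(\eta,[u-\gamma_j,u+\gamma_j],\gamma_j)$ at a maximizer of $\psi_j|e|$.
- *Slope observation* (optional). At a maximizer of $|\dot e|$ on $J_j$, form $(\eta,I,\gamma_j)$ with $I=\{u-\dot e/b'+v:\ b_\star\le b'\le\bar b,\ |v|\le\gamma_j\}$. If this option is used, take $R\ge12\bar b/b_\star$.

Peak observations require no derivative. To each of these observations $(x,I,\gamma)$, add the *shifted observation*
$$(x',\,I+[-\xi,\xi],\,\gamma+\xi),\qquad \xi=L\,\omega(\|x-x'\|),$$
where $x'$ attains the minimum in (5) for $G_{j-1}(x)$. Shifting preserves validity.

**Learning.** An observation $(x,I,\gamma)$ *triggers* level $m$ if
$$\gamma\le\varepsilon_m,\qquad|I|\le R\varepsilon_m,\qquad\mathrm{dist}(\mu_m(x),I)>\varepsilon_m.\tag{7}$$
Take the smallest triggered $m$ and an observation that triggers it. Let $\mu_m(x)+\Delta$ be the point of $I$ nearest to $\mu_m(x)$. Add to level $m$ the sample with
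$$\text{point }x,\qquad\text{label }\mu_m(x)+\lambda\Delta,\qquad\text{noise variance }\lambda\varsigma_m^2(x).\tag{8}$$
Set $a_j=\varepsilon_m$. If no level is triggered, store nothing and set $a_j=0$.

Ties are broken arbitrarily. Solutions exist locally by Peano's theorem, and all statements below hold for every solution.

The first lemma concerns the $(\bar z,\bar\eta)$-subsystem.

**Lemma 1.** *Under Assumptions 1–4, there are a smooth $\rho\ge1$ and constants $\theta\in[2/3,1)$, $C_1\ge1$ and $k_0$ with the following property. If $k_p\ge k_0$ and $\hat u$ is any continuous signal with $|\hat u|\le2\varepsilon_0$, then $(z,y,\eta)$ is bounded on $[0,\infty)$, and there is $j_0\ge2$ such that*
$$|e|\le1,\qquad\|\bar z\|+\|\eta-\eta^\star\|+|\bar q|\le C_1r_j\qquad\text{on }J_j,\quad j\ge j_0.\tag{9}$$
*The bounds and $j_0$ are uniform in $\hat u$ and over compact sets of initial states.*

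The proof is in Section VII-A. The next lemma shows that a large prediction error forces an update at a comparably coarse level.

**Lemma 2.** *Each $G_j$ satisfies $|G_j|\le2\varepsilon_0$, has modulus of continuity $7L\omega$, and obeys $|G_j-G_{j-1}|\le8a_j$. A valid peak or slope observation $(x,I,\gamma)$ at tick $j$ satisfies*
$$\mathrm{dist}(G_{j-1}(x),I)\le D:=6\max\{a_j,\bar\varepsilon,\gamma,|I|/R\}.\tag{10}$$

*Proof:* Summing the saturation limits gives $|F-F^{(m-1)}|\le4\varepsilon_m$, and in particular $|F|\le2\varepsilon_0$. An update of level $m$ leaves $F^{(m-1)}$ unchanged, so it changes $F$ by at most $8\varepsilon_m$. Both bounds pass to $G$ through (5). The modulus follows from the subadditivity of $\omega$.

We first prove (10) with $F=F_{j-1}$ in place of $G_{j-1}$, for every valid observation at tick $j$, shifted or not. Validity gives $\mathrm{dist}(F^{(0)}(x),I)\le\varepsilon_0$. Suppose that
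$$\mathrm{dist}(F^{(m-1)}(x),I)\le\varepsilon_{m-1},\qquad\mathrm{dist}(\mu_m(x),I)\le\varepsilon_m.$$
The number $F^{(m)}(x)$ is the projection of $\mu_m(x)$ onto an interval that meets $I$. It therefore lies between $\mu_m(x)$ and a point of $I$, so $\mathrm{dist}(F^{(m)}(x),I)\le\varepsilon_m$.

If the second inequality holds at every level, induction gives $\mathrm{dist}(F(x),I)\le\bar\varepsilon$. Otherwise, let $m$ be the first level where it fails. Then
$$\mathrm{dist}(F(x),I)\le\varepsilon_{m-1}+4\varepsilon_m=6\varepsilon_m.$$
By (7), either level $m$ is triggered, in which case $\varepsilon_m\le a_j$, or $\varepsilon_m<\max\{\gamma,|I|/R\}$. This proves the claim for $F$.

It follows that $G_{j-1}(x)\le F(x)\le\max I+D$. Applying the claim to the shifted observation, and using $R\ge2$, gives $F(x')\ge\min I-\xi-(D+6\xi)$. Hence $G_{j-1}(x)=F(x')+7\xi\ge\min I-D$. $\square$

The third lemma limits the number of updates.

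**Lemma 3.** *Let $P_m$ be the number of samples ever stored at level $m$, and suppose $\varphi(\varepsilon_m)<\infty$. If all these samples come from valid observations, then*
$$P_m\le2(\lambda+1)\varphi(\varepsilon_m).\tag{11}$$
*If instead the first $i_0$ samples may be invalid, but their intervals lie in $[-B,B]$, then $P_m$ is bounded by a constant that depends on the data only through $i_0$ and $B$.*

*Proof:* Fix the first $P$ samples $(x_i,v_i)$, with displacements $\Delta_i$. Let $\mu^{i}$ be the posterior mean, and $\varsigma_i^2$ the posterior variance at $x_i$, just before sample $i$ is added. By the Cauchy–Schwarz inequality, an update multiplies the variance at any point by at least $\lambda/(1+\lambda)\ge1/2$. Thus $\varsigma_i^2\ge2^{-i}$.

Regard all these quantities as constants. For $\kappa>0$, consider the random vector with entries $\kappa(g(x_i)+n_i)$, where the $n_i\sim\mathcal N(0,\lambda\varsigma_i^2)$ are independent of each other and of $g$. Given that the preceding entries equal $v_1,\dots,v_{i-1}$, entry $i$ has law $\mathcal N(\mu^i(x_i),\kappa^2(1+\lambda)\varsigma_i^2)$. Compute the density of the vector at $(v_i)$ once by this chain rule and once by conditioning on $g$. Since $v_i-\mu^i(x_i)=\lambda\Delta_i$, equating the two expressions gives
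$$\mathbb E\exp\left(\sum_{i=1}^P\frac1{2\kappa^2\varsigma_i^2}\left[\frac{\lambda^2\Delta_i^2}{1+\lambda}-\frac{(v_i-\kappa g(x_i))^2}{\lambda}\right]\right)=\Big(\frac\lambda{1+\lambda}\Big)^{P/2}.\tag{12}$$

Let $\mathcal A$ be the event in (4) with $\varepsilon=\varepsilon_m$. For a valid sample, (7) gives $x_i\in\mathcal Z_{\varepsilon_m}$ and $|\Delta_i|>\varepsilon_m$, and
$$1\le\frac{\varpi(x_i)-\mu^i(x_i)}{\Delta_i}\le1+R.$$
On $\mathcal A$, the ratio $(\kappa g(x_i)-\mu^i(x_i))/\Delta_i$ therefore lies in $[\frac12,\lambda-\frac12]$. Hence $|v_i-\kappa g(x_i)|\le(\lambda-\frac12)|\Delta_i|$. Because $(\lambda-\frac12)^2(1+\lambda)\le\lambda^3$, the bracket in (12) is nonnegative.

If all samples are valid, we obtain $\Pr\mathcal A\le(\lambda/(1+\lambda))^{P/2}$. Take logarithms, use $\ln(1+1/\lambda)\ge1/(\lambda+1)$, and optimize over $\kappa$. This gives (11).

For the second statement, the one-step update formula gives, for $i\le i_0$,
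$$\|\mu^{i+1}\|_\infty\le\|\mu^i\|_\infty+|\Delta_i|/\varsigma_i,\qquad|\Delta_i|\le\|\mu^i\|_\infty+B.$$
So the first $i_0$ labels are bounded in terms of $i_0$ and $B$. Fix $\kappa$ with $\Pr\mathcal A>0$. Each $g(x_i)$ is standard normal, so there is $B'$, independent of the points, such that $\mathcal A\cap\{|g(x_i)|\le B',\ i\le i_0\}$ has probability at least $\frac12\Pr\mathcal A$. On this event the first $i_0$ terms in (12) are bounded below by a constant and the others are nonnegative. This bounds $P$. $\square$

We can now state the main result. Let $\mathcal T_l$ be the Lebesgue measure of $\{t\ge0:|e(t)|>\varepsilon_l\}$.

**Theorem 1.** *Let Assumptions 1–4 hold, let $T>0$, and let $\varphi$ be finite, as it is for the squared exponential and Matérn kernels. There are $\rho,\theta,\Lambda$ and $k^\star$, independent of $K$, $\bar m$ and the initial state, such that for $k_p\ge k^\star$ every closed-loop solution has the following properties.*

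1. *The signals $z,y,\eta,u$ exist and are bounded on $[0,\infty)$.*
2. *There is $m_0$ such that $P_m\le2(\lambda+1)\varphi(\varepsilon_m)$ for $m>m_0$, and $P_m\le C$ for $m\le m_0$. In particular, learning stops in finite time if $\bar m<\infty$.*
3. *$\limsup_{t\to\infty}|e(t)|\le\bar\varepsilon$, and for every integer $1\le l\le\bar m$,*
$$\mathcal T_l\le C\Big(l+\sum_{m<l}(l-m)\varphi(\varepsilon_m)\Big).\tag{13}$$
4. *If $\bar m=\infty$, then $e\to0$, $\bar z\to0$ and $u-\mathbf u^\star\to0$.*
5. *If $\omega(r)=r$ and slope observations are used, then $\limsup_{t\to\infty}|u-\mathbf u^\star|\le C_2\bar\varepsilon$.*

*The constants $m_0,C,C_2$ do not depend on $\bar m$ or $l$. The first two are uniform over compact sets of initial states, and $C_2$ does not depend on the initial state.*

*Proof:* Take $\rho,\theta,C_1,k_0$ from Lemma 1, and set
$$\Lambda=LC_1+\frac{C_1+4/T}{b_\star},\qquad k^\star=\max\{k_0,\,28\Lambda,\,120\}.$$
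Lemma 2 gives $|\hat u|\le2\varepsilon_0$, so Lemma 1 proves item 1. In particular, $r_{\max}=\sup_jr_j$ is finite.

*Step 1: observations are valid for $j\ge j_0$.* By (3),
$$\varpi(\eta)-\Big(u-\frac{\dot e}b\Big)=\frac{\bar q}b+\varpi(\eta)-\varpi(\eta^\star).$$
By (9) and the concavity of $\omega$, the right side is at most $(C_1/b_\star+LC_1)\omega(r_j)$ in absolute value on $J_j$. Also $\|\eta-\eta^\star\|\le\gamma_j$. Thus slope observations are valid.

At a peak observation, $\psi_j|e|\ge r_j/2>0$ and $|e|\le r_j$, so $\psi_j\ge1/2$ and $|e|\ge r_j/2$. The maximizer is interior, hence $\frac d{dt}(\psi_j|e|)=0$ there. Therefore
$$|\dot e|=|\dot\psi_j||e|/\psi_j\le4r_j/T,$$
and $|\varpi(\eta)-u|\le\gamma_j$. Thus peak observations are valid too.

*Step 2: counting samples.* For $j<j_0$ we have $\gamma_j\ge r_j\ge\theta^{j_0}$. By (7), an invalid observation can only trigger a level with $\varepsilon_m\ge\theta^{j_0}$. Let $m_0$ bound these levels. Such an observation is among the first $j_0$ of its level, and its interval is bounded because $u$ and $\dot e$ are bounded and $|I|\le R\varepsilon_0$. Lemma 3 gives item 2. Every level is updated finitely often, so $a_j\to0$.

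*Step 3: a large peak is charged to a nearby update.* Put $A_j=\max\{\bar\varepsilon,a_j,a_{j-1},a_{j-2}\}$. By (6) and Lemma 2,
$$|\hat u-G_{j-1}(\eta)|\le8(a_{j-1}+a_{j-2})\le16A_j\quad\text{on }J_j.\tag{14}$$
At a peak observation with $j\ge j_0$, inequality (10) gives $|u-G_{j-1}(\eta)|\le7\gamma_j+6A_j$. Since $|e|\ge r_j/2$ there,
$$\tfrac12k_p\,\omega(r_j)\le|u-\hat u|\le7\Lambda\,\omega(r_j)+22A_j.$$
The choice of $k^\star$ yields $r_j\le\omega(r_j)\le88A_j/k_p\le\frac34A_j$. If no peak observation is formed, then $\hat E_j<r_j/2$. In both cases,
$$\hat E_j\le\max\{r_j/2,\ 3A_j/4\},\qquad j\ge j_0.$$

*Step 4: the error bound.* At each point of $J_j$, one of $\psi_{j-1},\psi_j,\psi_{j+1}$ is at least $3/4$. Hence $E_j\le\frac43\max_{|i-j|\le1}\hat E_i$. Since $\theta\ge2/3$,
$$r_j\le\max\{\theta r_{j-1},\theta r_j,\theta r_{j+1},c_j\},\qquad j>j_0,$$
where $c_j=\max\{\bar\varepsilon,a_{j-3},\dots,a_{j+1}\}$.

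Iterate this inequality. Each substitution gains a factor $\theta$ and moves the index by at most one. A chain of substitutions ends at some $c_i$, reaches $j_0$, or continues forever. In the last case it contributes zero, because $r_{\max}<\infty$. Therefore
$$r_j\le\max\Big\{r_{\max}\theta^{j-j_0},\ \sup_{i>j_0}\theta^{|i-j|}c_i\Big\}.\tag{15}$$
As $c_j\to\bar\varepsilon$, we obtain $\limsup r_j\le\bar\varepsilon$.

Now suppose $r_j>\varepsilon_l\ge\bar\varepsilon$. By (15), either $j\le Cl$, or a level $m<l$ is updated at some tick $i$ with
$$|i-j|\le3+(l-m)\frac{\ln2}{\ln(1/\theta)}.$$
The number of such $j$ is at most $C\big(l+\sum_{m<l}(l-m)P_m\big)$. Together with item 2, this proves item 3.

*Step 5: the input.* If $\bar m=\infty$, then $r_j\to0$, so $e,\bar z,\bar q\to0$ by (9). The maps $G_j$ share one bound and one modulus, so $u$ and $\dot e$ are uniformly continuous. Barbalat's lemma gives $\dot e\to0$, and (3) proves item 4.

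For item 5, let $j\ge j_0$ and $S_j=\max_{J_j}|\dot e|$. The slope observation satisfies
$$|I|\le S_j/b_\star+2\gamma_j,\qquad\mathrm{dist}(u,I)\ge S_j/\bar b-\gamma_j.$$
Using (10), (14) and $R\ge12\bar b/b_\star$, we find
$$\frac{S_j}{\bar b}-\gamma_j\le k_pr_j\max_{[-1,1]}\rho+22A_j+12\gamma_j+\frac{S_j}{2\bar b}.$$
Thus $S_j$ is at most a fixed multiple of $r_j+A_j$. Finally, $|u-\mathbf u^\star|\le(S_j+C_1r_j)/b_\star$ on $J_j$. $\square$

**Remark 1.** The accuracy does not come from a hidden increase in gain. If $\omega(r)=r$, every learned map is $7L$-Lipschitz, whatever the value of $\bar m$.

**Remark 2.** Bound (13) controls the total duration of large errors. It is not a settling time, since the exosystem may reach an unfamiliar part of $\mathcal Z$ arbitrarily late.

### A. Size of the Training Data

**Corollary 1.** *In the setting of Theorem 1, the following bounds hold for all integers $1\le l\le\bar m$.*

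*(a) Let $K$ be a Matérn kernel of non-integer smoothness $\nu$, and let $\varpi\in C^\beta(\mathbb R^n)$ with $1\le\beta\le\nu$. Suppose that $d>0$ and that $\mathcal Z$ is covered by $O(\delta^{-d})$ balls of radius $\delta$ for all $\delta\le1$. Then*
$$\sum_{m\le l}P_m+\mathcal T_l\le C\varepsilon_l^{-d/\beta}.$$

*(b) Let $K$ be the squared exponential kernel. Suppose that $\varpi$ coincides near $\mathcal Z$ with an element of $\mathbb H$, or with a path in a certain fixed set of prior probability one. Then*
$$\sum_{m\le l}P_m\le Cl^{n+2},\qquad\mathcal T_l\le Cl^{n+3}.$$
*If $\bar m=\infty$, then also $\int_0^\infty|e|\,dt<\infty$.*

The proof is in Section VII-B. In (a), the regulator uses neither $\beta$ nor $d$, and the exponent does not involve $n$. With $\bar m$ chosen for a large budget of $P$ samples, the ultimate bound is $O(P^{-\beta/d})$ in case (a) and $O(\exp(-cP^{1/(n+2)}))$ in case (b).

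### B. A Lower Bound

Fix an integer $d\ge1$, a number $\beta\ge1$, and a controllable pair $(M,N)$ with $M$ Hurwitz and $n\ge2d$. Let $\Omega\in\mathbb R^d$ be a unit vector with positive, rationally independent entries. Consider plants driven by $d$ harmonic oscillators:
$$\dot\vartheta=\Omega,\qquad\dot e=u-\mathbf u(\vartheta),\qquad\vartheta\in\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d.$$
Let $\mathcal P_B$ be the class of smooth functions $\mathbf u$ that admit a steady-state map with $\|\varpi\|_{C^\beta}\le B$, and whose set $\mathcal Z$ is covered by $B\delta^{-d}$ balls of radius $\delta$ for all $\delta\le1$.

An *$(n_c,L_c)$-regulator* is any system
$$\dot x_c=f_c(x_c,e),\qquad u=h_c(x_c,e),\qquad x_c\in\mathbb R^{n_c},$$
with $f_c,h_c$ being $L_c$-Lipschitz on $\{|e|\le1\}$. It has *accuracy* $\varepsilon$ for a plant if some closed-loop solution satisfies
$$\limsup\|x_c\|\le L_c,\qquad\limsup(|e|+|u-\mathbf u^\star|)\le\varepsilon.$$
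A learning scheme whose final regulator is described by $k$ bits selects from a set of at most $2^k$ regulators.

**Theorem 2.** *There is $B$ such that, for all $n_c$ and $L_c$, the following holds for some $c>0$ and all small $\varepsilon$. If a finite set $\mathcal C$ of $(n_c,L_c)$-regulators contains one of accuracy $\varepsilon$ for each plant in $\mathcal P_B$, then*
$$\log_2|\mathcal C|\ge c\,\varepsilon^{-d/\beta}.$$
*If the term $|u-\mathbf u^\star|$ is dropped from the definition of accuracy, then $\log_2|\mathcal C|\ge c\,\varepsilon^{-d/(\beta+1)}$.*

*Proof:* We use a bump construction of the kind introduced in [25]. Take a cube of diameter one in $\mathbb T^d$, with one edge parallel to $\Omega$. Divide it into $n_\delta^d$ cells of side $\delta$, with corners $\vartheta_i$. Let $\Psi$ be a nonzero smooth function supported inside a cell of side one. For $\zeta\in\{0,1\}^{n_\delta^d}$, put
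$$\Psi_\zeta=\delta^{\beta+1}\sum_i\zeta_i\Psi\Big(\frac{\vartheta-\vartheta_i}\delta\Big),\qquad\mathbf u_\zeta=\sum_{k=1}^d\cos\vartheta^{(k)}+\Omega\cdot\nabla\Psi_\zeta,$$
where $\vartheta^{(k)}$ are the angles. The functions $\mathbf u_\zeta$ are uniformly bounded in $C^\beta$, and $\|\Psi_\zeta\|_{C^\beta}=O(\delta)$.

*These plants belong to $\mathcal P_B$.* Let $\eta_\zeta^\star(\vartheta)=\int_0^\infty e^{Mt}N\mathbf u_\zeta(\vartheta-\Omega t)\,dt$. The $2d$ vectors $(\pm\mathrm i\Omega_kI-M)^{-1}N$ are linearly independent. Indeed, a linear relation would give a nonzero polynomial $p$ of degree less than $n$ with $p(M)N=0$. Hence $\eta_0^\star$ embeds $\mathbb T^d$, and it has a smooth left inverse $\pi$ on a neighbourhood of its image.

Integration by parts gives
$$\eta_\zeta^\star-\eta_0^\star=N\Psi_\zeta+\int_0^\infty Me^{Mt}N\,\Psi_\zeta(\cdot-\Omega t)\,dt,$$
which is $O(\delta)$ in $C^\beta$. For small $\delta$, the map $\pi\circ\eta^\star_\zeta$ is therefore a diffeomorphism whose inverse is uniformly bounded in $C^\beta$. Multiplying $\mathbf u_\zeta\circ(\pi\circ\eta_\zeta^\star)^{-1}\circ\pi$ by a fixed cutoff gives a steady-state map of uniformly bounded norm. The covering bound holds because the maps $\eta^\star_\zeta$ are uniformly Lipschitz.

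*Counting.* The cells form $n_\delta^{d-1}$ rows parallel to $\Omega$. Through each row draw a segment parallel to $\Omega$ that meets, in every cell, the copy of a fixed point where $\Psi$ and $\Omega\cdot\nabla\Psi$ are both nonzero.

For each $\zeta$, choose a regulator in $\mathcal C$ and a solution of accuracy $\varepsilon$. The orbit of $\vartheta$ is dense. So for each segment there is a time at which $\vartheta$ is within $\varepsilon$ of its starting point, and after which $|e|+|u-\mathbf u^\star|\le2\varepsilon$ and $\|x_c\|\le L_c+1$. Record the point nearest to $x_c$ at that time in a fixed $\varepsilon$-net of size $(C/\varepsilon)^{n_c}$.

By Grönwall's inequality, the regulator and the recorded point determine $u$ over the next unit of time to within $C\varepsilon$. Hence they determine $\mathbf u_\zeta$ along the segment to within $C\varepsilon$. Distinct $\zeta$ give functions that differ by at least $c\delta^\beta$ on some segment. If $\delta$ is a large enough multiple of $\varepsilon^{1/\beta}$, the regulator and the recorded points therefore determine $\zeta$. Thus
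$$2^{n_\delta^d}\le|\mathcal C|\,(C/\varepsilon)^{n_cn_\delta^{d-1}}.$$
Since $n_\delta\asymp\varepsilon^{-1/\beta}$ grows faster than $\ln(1/\varepsilon)$, the first claim follows.

For the second claim, the integrals of $u-\mathbf u^\star$ are increments of $e$. The same records then determine $\Psi_\zeta$ along each segment to within $C\varepsilon$. Distinct $\zeta$ give a difference of at least $c\delta^{\beta+1}$, so we take $\delta\asymp\varepsilon^{1/(\beta+1)}$. $\square$

### C. Finite-Precision Implementation

To compare the two theorems, samples must be converted to bits. Let $\bar m<\infty$ and $\omega(r)=r$, and modify the regulator as follows.

- Restrict $x'$ in (5) to a lattice of covering radius $\bar\varepsilon/L$.
- Replace each peak or slope observation by its shifts to the minimizer in (5) and to the nearest lattice point.
- Round the shifted intervals outwards to multiples of $\bar\varepsilon$.

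Validity is preserved. For either shift, the proof of Lemma 2 gives $\mathrm{dist}(F(x'),I)\le D+7\xi+7\bar\varepsilon$, and $\xi\le\bar\varepsilon$ for the nearest lattice point. So (10) holds with $D+21\bar\varepsilon$, and $|G|\le6\varepsilon_0$. The proof of Theorem 1 then applies with a larger $k^\star$, still independent of $\bar m$.

The triggering pairs $(x,I)$ lie in a bounded set and determine the learned map. Each takes $O(\ln(1/\bar\varepsilon))$ bits.

Apply this regulator to $\mathcal P_B$ from a fixed initial state, with slope observations and a Matérn kernel of non-integer smoothness $\nu\ge\beta$. The constants are uniform on $\mathcal P_B$, because Section VII-B provides $\kappa$ and a lower bound on $\Pr\mathcal A$ that depend on the plant only through $B$. When learning stops, the result is an $(n,L_c)$-regulator with $L_c$ independent of $\bar m$. It has accuracy $\varepsilon=(1+C_2)\bar\varepsilon$ and is described by
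$$O\big(\varepsilon^{-d/\beta}\ln(1/\varepsilon)\big)\ \text{bits}.$$
By Theorem 2, this is optimal up to the logarithmic factor.

## V. EXAMPLE

The smoothness required in Corollary 1(a) is generic for periodic and quasi-periodic steady states. The proof adapts the dimension count of Andrieu and Praly [26].

**Proposition 1.** *Let $\mathbf u^\star(t)=\mathbf u(\vartheta_0+\Omega t)$, where $\mathbf u\in C^\infty(\mathbb T^d)$ and $\Omega$ has rationally independent entries. Let $n\ge2d+1$, $M=-\mathrm{diag}(p_1,\dots,p_n)$ and $N=(1,\dots,1)^\top$. For almost every $(p_i)\in(0,\infty)^n$, Assumption 4 holds, for some $\varepsilon_0$ and $L$, with a smooth compactly supported $\varpi$. The set $\mathcal Z$ is a torus of dimension at most $d$.*

*Proof:* The constant case is immediate. Otherwise, pass to the quotient of $\mathbb T^d$ by the group of periods of $\mathbf u$. This is a torus on which the flow is dense and $\mathbf u$ has no nonzero period. Put $\mathbf u_p(\vartheta)=\int_0^\infty e^{-pt}\mathbf u(\vartheta-\Omega t)\,dt$ and consider the analytic functions
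$$p\mapsto\mathbf u_p(\vartheta)-\mathbf u_p(\vartheta')\quad(\vartheta\ne\vartheta'),\qquad p\mapsto v\cdot\nabla\mathbf u_p(\vartheta)\quad(\|v\|=1).$$
None vanishes identically, by uniqueness of the Laplace transform and density of the flow. Each zero is thus a simple zero of some derivative in $p$. By the implicit function theorem, the zeros lie on countably many smooth graphs over parameter sets of dimension at most $2d$.

The tuples $(p_i)$ at which one of these functions vanishes $n$ times therefore form a null set in $\mathbb R^n$. For all other tuples, $\eta^\star=(\mathbf u_{p_1},\dots,\mathbf u_{p_n})$ is an embedding, and $\mathbf u\circ(\eta^\star)^{-1}$ extends smoothly. $\square$

Consider the second example of [1], which has a Duffing exosystem:
$$\dot z=-2z+y+2w_1,\qquad\dot y=w_2^2+zy+u,\qquad e=y-w_1,$$
$$\dot w_1=w_2,\qquad\dot w_2=-w_1-w_1^3.$$
Take $\mathbb W$ to be any periodic orbit. Then $b=1$, $\mathbf z^\star(t)=3\int_0^\infty e^{-2t'}w_1(t-t')\,dt'$ and $\dot{\bar z}=-2\bar z+e$, so Assumptions 1–3 hold. Proposition 1 applies with $d=1$.

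For almost every three-dimensional filter of the above form and a sufficiently large fixed gain, the regulator with $\bar m=\infty$ achieves $e\to0$ from every initial state. With a Matérn kernel of any non-integer smoothness $\nu>1$ and finite $\bar m$, it stores $O(\bar\varepsilon^{-1/\nu})$ samples.

## VI. CONCLUSION

For minimum-phase plants of relative degree one, sampling at error peaks and fitting one $\mathcal{GP}$ per scale turns a qualitative ultimate bound into a quantitative one, with exact regulation as the limiting case. The prior mass near the steady-state map controls the amount of data. For Hölder maps, the resulting memory is nearly optimal when the input must also be reproduced. Measurement noise, higher relative degree, and the optimal exponent for the error alone are not settled here.

## VII. APPENDIX

### A. Proof of Lemma 1

Since $\bar q$ is smooth and vanishes at $(\bar z,e)=0$, there are smooth positive functions $\pi_1,\rho_1$ with
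$$\bar q^2\le\pi_1(\bar z)\|\bar z\|^2+\rho_1(e)e^2$$
[4, Lemma 7.8]. Under Assumption 3, the changing supply function technique [27], in the form used in [1, Appendix], gives a positive definite, radially unbounded $C^1$ function $V_1(\bar z)$ and a smooth $\rho_2>0$ with
$$\dot V_1\le-(\pi_1(\bar z)+1)\|\bar z\|^2+\rho_2(e)e^2.$$

Set $\rho=\rho_1+\rho_2+2$. We have $|\hat u-\mathbf u^\star|\le3\varepsilon_0$, $\omega(|e|)\ge|e|$ and $6\varepsilon_0|e|\le k_pe^2+9\varepsilon_0^2/k_p$. For $k_pb_\star\ge1$, it follows that
$$\frac d{dt}(V_1+e^2)\le-\|\bar z\|^2-e^2+\frac{9\bar b\,\varepsilon_0^2}{k_p}.$$
Hence $(\bar z,e)$ is bounded, and so is $\bar\eta$ because $M$ is Hurwitz. For $k_0$ large and $k_p\ge k_0$, the pair $(\bar z,e)$ stays in the unit ball after a time $t_*\ge2T$ that is uniform over compact sets of initial states.

On that ball, $V\le C\|\bar z\|^2$, $\gamma_z\le Ce^2$, $\alpha(\|\bar z\|)\ge c\|\bar z\|^2$, and $\bar f,\bar q,\bar r$ are $O(\|\bar z\|+|e|)$. We also have $V\ge c\|\bar z\|^2$. To see this near zero, integrate Assumption 3 over one unit of time with $e\equiv0$, during which $\|\bar z\|$ changes by at most a constant factor.

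Let $\mathsf PM+M^\top\mathsf P=-2I$. For large $c_1$, the function $U=c_1V+\bar\eta^\top\mathsf P\bar\eta$ satisfies, for some $\alpha_0>0$ independent of $k_p$,
$$U\ge c\,(\|\bar z\|^2+\|\bar\eta\|^2),\qquad\dot U\le-2\alpha_0U+Ce^2\qquad(t\ge t_*).$$

Choose $\theta=\max\{2/3,\exp(-\alpha_0T/2)\}$. For $t\in J_j$ and $t_*\le t'\le t$, put $i=\lceil t'/T\rceil$. Then
$$|e(t')|\le r_i\le\theta^{i-j}r_j\le\theta^{-2}\exp(\alpha_0(t-t')/2)\,r_j.$$
Integrating the inequality for $U$ gives
$$U(t)\le U(t_*)\exp(-2\alpha_0(t-t_*))+Cr_j^2.$$
Since $r_j^2\ge\theta^{2j}\ge\exp(-\alpha_0Tj)$, the first term is at most $r_j^2$ for all large $j$. Together with $\eta-\eta^\star=\bar\eta+b^{-1}Ne$, this proves (9). $\square$

### B. Proof of Corollary 1

By items 2 and 3 of Theorem 1, it suffices to estimate $\varphi$.

**(a)** We show that $\varphi(\varepsilon)\le C\varepsilon^{-d/\beta}$ for $\varepsilon\le\varepsilon_0$. The space $\mathbb H$ is the Sobolev space $H^{\nu+n/2}(\mathbb R^n)$ with an equivalent norm, and it embeds in $C^\nu$.

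*Approximation.* Let $\varpi_i$ be the mollification of $\varpi$ at scale $2^{-i}$ by a smooth compactly supported kernel whose moments of orders $1,\dots,\lceil\beta\rceil$ vanish. Put $\varpi_{-1}=0$. Taylor's formula gives, for every multi-index $\mathbf k$,
$$\|\varpi-\varpi_i\|_\infty\le C_32^{-i\beta},\qquad\|\partial^{\mathbf k}(\varpi_i-\varpi_{i-1})\|_\infty\le C_{\mathbf k}2^{i(|\mathbf k|-\beta)},$$
and we may take $C_3\ge\varepsilon_0$. Let $i_*$ be the least index with $C_32^{-i_*\beta}\le\varepsilon/4$, and put $\delta=2^{-i_*}$. Then $\delta^\beta\asymp\varepsilon$, and $\varepsilon\le C_4\delta$ because $\beta\ge1$.

Let $X_i=\mathcal Z_{C_42^{-i}}$. Choose cutoffs $\chi_i$ equal to one on $X_i$ and supported in $\mathcal Z_{2C_42^{-i}}$, with derivatives of order $k$ bounded by $C2^{ik}$. The support of $\chi_i$ has volume at most $C2^{-i(n-d)}$. The function
$$h_0=\sum_{i=0}^{i_*}\chi_i(\varpi_i-\varpi_{i-1})$$
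equals $\varpi_{i_*}$ on $X_{i_*}\supset\mathcal Z_\varepsilon$, so it is within $\varepsilon/4$ of $\varpi$ there. Its $i$th term has $H^k$ norm at most $C2^{i(k-\beta-(n-d)/2)}$ for integer $k$, and by interpolation for $k=\nu+n/2$. Since $\nu+d/2>\beta$,
$$\|h_0\|_{\mathbb H}\le C\delta^{\beta-\nu-d/2}.\tag{16}$$

*Small-ball probability.* Let $\Pi_i$ denote tensor Lagrange interpolation of degree $\lceil\nu\rceil$, at fixed interior nodes, on each dyadic cube of side $2^{-i}$. Put $\Pi_{-1}=0$. On such a cube, $|\Pi_ig-\Pi_{i-1}g|$ is at most a constant times the largest value of $|g-\Pi_{i-1}g|$ at the nodes.

Each nodal value is a centred Gaussian variable. Its standard deviation is the norm of the corresponding functional on $\mathbb H$, which is at most $C2^{-i\nu}$ because $\mathbb H\subset C^\nu$. The number of cubes meeting $X_{i_*}$ is $O(2^{id})$ for $i\le i_*$ and $O(\delta^{-d}2^{(i-i_*)n})$ for $i>i_*$.

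Require every nodal value of generation $i$ on these cubes to be at most $\delta^\nu2^{-|i-i_*|\nu/2}$ in absolute value. Since $\Pi_ig\to g$, this implies $\|g\|_{X_{i_*}}\le C_5\delta^\nu$. By (G3), the negative logarithm of the probability of this event is at most
$$C\sum_{i\le i_*}2^{id}(i_*-i+1)+C\delta^{-d}\sum_{k\ge1}2^{kn}\exp(-c2^{k\nu})\le C\delta^{-d}.$$

Take $\kappa=\varepsilon/(4C_5\delta^\nu)$. Applying (G1) to $\kappa g$ and using (16) gives
$$\varphi(\varepsilon)\le\frac{\|h_0\|^2_{\mathbb H}}{2\kappa^2}+C\delta^{-d}\le C\varepsilon^{-d/\beta}.$$
The sums in Theorem 1 are dominated by geometric series, which proves (a).

**(b)** Take $\kappa=1$ and a cube $X$ containing $\mathcal Z_1$. If $\varpi$ agrees near $\mathcal Z$ with an element of $\mathbb H$, then (G1) and (G4) give $\varphi(\varepsilon_m)\le Cm^{n+1}$.

For sample paths, (G4) gives $\varphi_0(2^{-i})\le C_6i^{n+1}$. Apply (G2) with $B_i=2(2C_6i^{n+1})^{1/2}$. The probability that $g$ is not within $2^{-i}$ of an element of norm at most $B_i$ is at most $\exp(-C_6i^{n+1})$. By the Borel–Cantelli lemma, almost every path has such approximations for all large $i$, simultaneously on a countable increasing family of cubes that exhausts $\mathbb R^n$. For these paths, (G1) again gives $\varphi(\varepsilon_m)\le Cm^{n+1}$.

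Summation gives the two bounds. Finally, if $\bar m=\infty$,
$$\int_0^\infty|e|\,dt\le\mathcal T_1\sup|e|+\sum_{l\ge1}\varepsilon_l\mathcal T_{l+1}<\infty.\qquad\square$$
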